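\documentclass[11pt,letterpaper]{article}
\usepackage[height=8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pm}{\mathcal{P}_m}
\newcommand{\vphi}{\boldsymbol{\phi}}
\newcommand{\vpsi}{\boldsymbol{\psi}}
\newcommand{\vc}{\boldsymbol{c}}
\newcommand{\nrm}[1]{\left\|#1\right\|_{L^2_\mu}}
\DeclareMathOperator{\linspan}{span}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\trace}{trace}
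\DeclareMathOperator*{\Argmin}{Argmin}

\title{Lie derivatives from degenerate data:\\ A short convergence proof for EDMD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Bramburger and Fantuzzi on the infinite-data limit of extended dynamic mode decomposition. The theorem applies to deterministic and stochastic dynamics and allows the Gram matrix of the dictionary to be singular. Its original proof compares ranks and invokes a continuity theorem for the pseudoinverse. We replace these steps with one identity, which shows that the matrix computed from data solves a linear system whose coefficient matrix tends to the identity matrix. The limits of infinite sampling rate and infinite dictionary follow in a few lines each. Two examples mark the limits of the theory, one of which shows that a supplementary claim of almost-everywhere convergence for growing dictionaries is false as stated.
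\end{abstract}

\section{Introduction}

Koopman observed in 1931 that functions of the state of a nonlinear system evolve linearly \cite{Koopman}. The operator describing this evolution can be estimated from measurements by \emph{extended dynamic mode decomposition} (EDMD), a least-squares fit over a finite \emph{dictionary} of functions \cite{WKR}. A difference quotient then approximates its generator, the \emph{Lie derivative}. Bramburger and Fantuzzi \cite{BF} used this approximation to search for Lyapunov functions and other auxiliary functions without a model of the dynamics. The convergence results that support such methods fall into two groups.

Results in the first group assume that the Gram matrix $B$ of the dictionary with respect to the sampling measure is invertible. Its empirical version $B_n$ is then eventually invertible too, and one passes to the limit in $B_n^{-1}$ \cite{KKS,KM}. Recent quantitative analyses remain in this setting. Singular $B_n$, but not singular $B$, is allowed in \cite{LLLK}, while the error bounds in \cite{Philipp} and \cite{FMBB} are stated for dictionaries that are, respectively, linearly independent and orthonormal with respect to the sampling measure.

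Results in the second group allow $B$ to be singular, as it is when polynomials of sufficiently high degree are sampled on an algebraic curve. EDMD is then expressed through the pseudoinverse $B_n^\dagger$, which is a discontinuous function of $B_n$. The pseudoinverse formula for the limit appears in \cite{gEDMD}, and convergence is proved in \cite[Theorem~4.1]{BF}, the main theorem on which the analysis in that paper rests. That proof, the only one we know of in this generality, argues that $B_n$ eventually has the same rank as $B$ and then applies Stewart's theorem on the continuity of pseudoinversion at constant rank \cite{Stewart}.

In this work, we show that the limit of $B_n^\dagger$ is not needed. The EDMD matrix $K_n$ satisfies normal equations of the form $K_nB_n=A_n$. It also satisfies $K_nQ=0$ almost surely, where $Q=I-BB^\dagger$. Therefore
\begin{equation}\label{e:intro}
K_n\,(B_nB^\dagger+Q)=A_nB^\dagger .
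\end{equation}
The bracket tends to $BB^\dagger+Q=I$, so $K_n$ has the same limit as $A_nB^\dagger$. The only pseudoinverse left in this expression is that of the fixed matrix $B$.

Both ingredients have precedents. That the sampled values of the dictionary are almost surely orthogonal to $\ker B$ is observed in \cite{BF}, and we keep the trace computation used there. Identity \eqref{e:intro} is a least-squares form of the classical perturbation formula $(B+E)^\dagger=B^\dagger(I+EB^\dagger)^{-1}$ for small $E$ whose row and column spaces lie in those of $B$. This formula goes back to Ben-Israel \cite{BenIsrael}; see also \cite{Wedin,Ding}. We claim no new linear algebra, but neither do we rely on these works, since \eqref{e:intro} can be read off from the definition of the pseudoinverse.

Our contributions are thus a simplification and a correction. After fixing the class of systems in section~\ref{s:setup}, we prove \cite[Theorem~4.1]{BF} under its original hypotheses in section~\ref{s:edmd}. The entire argument consists of the proofs of Lemma~\ref{lem:proj} and Theorem~\ref{thm:data}. The rest of that section recovers the other convergence theorems of \cite{BF}, except for the almost-everywhere assertion that ends \cite[Theorem~4.3]{BF}. We prove that assertion along a subsequence and give a counterexample for the full sequence in section~\ref{s:examples}. Section~\ref{s:conclusion} concludes.

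\section{A class of dynamical systems}\label{s:setup}

We work in the setting of \cite{BF}. Let $X_t$ be a Markov process, possibly deterministic, with values in a subset $\X$ of a Banach space and with time set $\T=\R_+$ or $\T=\mathbb{N}$. For a positive $\tau\in\T$, let $\nu^\tau_{t,x}$ be the law of $X_{t+\tau}$ given $X_t=x$. The Koopman operator and its difference quotient are the operators on the space $C_b(\T\times\X)$ of bounded continuous functions given by
\begin{equation*}
\K^\tau\varphi(t,x):=\int\varphi(t+\tau,y)\,d\nu^\tau_{t,x}(y),
\qquad
\Lie^\tau\varphi:=\frac{\K^\tau\varphi-\varphi}{\tau}.
\end{equation*}
In continuous time, the Lie derivative $\Lie\varphi$ is the uniform limit of $\Lie^\tau\varphi$ as $\tau\to0$, and $\mathcal{D}(\Lie)$ is the set of $\varphi$ for which this limit exists. In discrete time $\Lie:=\Lie^1$; one then fixes $\tau=1$ and omits the limits $\tau\to0$ below. The process is also assumed in \cite{BF} to solve the martingale problem for $\Lie$, but we will not need this.

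\section{Data-driven approximation of Lie derivatives}\label{s:edmd}

We recall the method in section~\ref{ss:method} and prove its convergence in section~\ref{ss:conv}. Section~\ref{ss:gedmd} applies the same identity to generator EDMD.

\subsection{The EDMD method}\label{ss:method}

The pseudoinverse $N^\dagger$ of a real matrix $N$ is the linear map that inverts the bijection $N:\ran N^\top\to\ran N$ and vanishes on $(\ran N)^\perp=\ker N^\top$. In particular,
\begin{equation}\label{e:pinv}
N^\dagger NN^\top=N^\top,\qquad \ker N^\dagger=\ker N^\top .
\end{equation}
If $N$ is symmetric, the definition also shows that $I-NN^\dagger=I-N^\dagger N$ is the orthogonal projector onto $\ker N$. Nothing else about pseudoinverses enters the proofs of our theorems.

Fix dictionaries $\vphi=(\phi_1,\ldots,\phi_\ell)^\top$ and $\vpsi=(\psi_1,\ldots,\psi_m)^\top$ with entries in $C_b(\T\times\X)$. Neither has to be linearly independent.

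\begin{assumption}\label{a:dict}
Every $\phi_j$ belongs to $\mathcal{D}(\Lie)$ and to $\linspan\vpsi$. We fix a matrix $\Theta_m$ with $\vphi=\Theta_m\vpsi$.
\end{assumption}

The data are snapshots $(t_i,x_i,y_i)_{i=1}^n$ with $x_i=X_{t_i}$ and $y_i=X_{t_i+\tau}$. Let $\Psi_n\in\R^{m\times n}$ and $\Phi^\tau_n\in\R^{\ell\times n}$ have $i$th columns $\vpsi(t_i,x_i)$ and $\vphi(t_i+\tau,y_i)$, respectively. The EDMD matrix, and the approximations it produces for $\varphi=\vc\cdot\vphi$, are
\begin{equation}\label{e:edmd}
K^\tau_{mn}:=\Phi_n^\tau\Psi_n^\dagger,\qquad
\K^\tau_{mn}\varphi:=\vc\cdot K^\tau_{mn}\vpsi,\qquad
\Lie^\tau_{mn}\varphi:=\frac{\K^\tau_{mn}\varphi-\varphi}{\tau}.
\end{equation}

\subsection{Convergence results}\label{ss:conv}

\subsubsection{Assumptions on the data}

Let $\mu$ be a probability measure on $\T\times\X$, the same for all $m$ and $\tau$, and set $d\rho(t,x,y):=d\nu^\tau_{t,x}(y)\,d\mu(t,x)$. The following assumption collects the sampling hypotheses of \cite[section~4.2.1]{BF}, where part (a) is a standing hypothesis and part (b) is Assumption~4.2. Independence is not required.

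\begin{assumption}\label{a:data}
(a) Each pair $(t_i,x_i)$ has law $\mu$. (b) For each $g\in C_b(\T\times\X\times\X)$, the average $\frac1n\sum_{i=1}^n g(t_i,x_i,y_i)$ tends to $\int g\,d\rho$ almost surely.
\end{assumption}

Applying part (b) to each of finitely many matrix entries gives, almost surely,
\begin{equation}\label{e:AB}
\begin{aligned}
A_n^\tau:=\tfrac1n\Phi_n^\tau\Psi_n^\top&\;\longrightarrow\;
A^\tau:=\int\vphi(t+\tau,y)\,\vpsi(t,x)^\top d\rho=\int(\K^\tau\vphi)\,\vpsi^\top d\mu,\\
B_n:=\tfrac1n\Psi_n\Psi_n^\top&\;\longrightarrow\;
B:=\int\vpsi\,\vpsi^\top d\mu .
\end{aligned}
\end{equation}
The second expression for $A^\tau$ is obtained by integrating over $y$ first.

\subsubsection{Orthogonal projections}

Let $Q:=I-BB^\dagger=I-B^\dagger B$ be the orthogonal projector onto $\ker B$. For $f\in L^2_\mu$, define
\begin{equation}\label{e:P}
\Pm f:=\left(\int f\,\vpsi^\top d\mu\right)B^\dagger\vpsi .
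\end{equation}
This is an element of $\linspan\vpsi$, so it has a value at every point of $\T\times\X$.

\begin{lemma}\label{lem:proj}
We have $Q\vpsi=0$ $\mu$-almost everywhere. Moreover, for each $f\in L^2_\mu$, the function $\Pm f$ minimizes $\nrm{u-f}$ over $u\in\linspan\vpsi$.
\end{lemma}

\begin{proof}
The first claim holds because $\int|Q\vpsi|^2d\mu=\trace(QBQ)=0$. It implies
\begin{equation*}
\int(f-\Pm f)\,\vpsi^\top d\mu
=\left(\int f\,\vpsi^\top d\mu\right)(I-B^\dagger B)
=\int f\,(Q\vpsi)^\top d\mu=0 .
\end{equation*}
Thus $f-\Pm f$ is orthogonal to $\linspan\vpsi$, and Pythagoras' theorem gives the second claim.
\end{proof}

\subsubsection{The infinite-data limit}

For $\varphi=\vc\cdot\vphi$, set
\begin{equation*}
\K^\tau_m\varphi:=\vc\cdot A^\tau B^\dagger\vpsi,
\qquad
\Lie^\tau_m\varphi:=\frac{\K^\tau_m\varphi-\varphi}{\tau}
=\vc\cdot\tau^{-1}(A^\tau B^\dagger-\Theta_m)\vpsi .
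\end{equation*}
We can now state and prove the main theorem.

\begin{theorem}[{\cite[Theorem~4.1]{BF}}]\label{thm:data}
Let Assumptions~\ref{a:dict} and~\ref{a:data} hold. Almost surely, for all $\varphi\in\linspan\vphi$ and in every norm on $\linspan\vpsi$,
\begin{equation}\label{e:limits}
\lim_{n\to\infty}\K^\tau_{mn}\varphi=\K^\tau_m\varphi,
\qquad
\lim_{n\to\infty}\Lie^\tau_{mn}\varphi=\Lie^\tau_m\varphi .
\end{equation}
These limits are best approximations, in the sense that
\begin{equation}\label{e:argmin}
\K^\tau_m\varphi\in\Argmin_{u\in\linspan\vpsi}\nrm{u-\K^\tau\varphi},
\qquad
\Lie^\tau_m\varphi\in\Argmin_{u\in\linspan\vpsi}\nrm{u-\Lie^\tau\varphi}.
\end{equation}
\end{theorem}

\begin{proof}
There are countably many pairs $(t_i,x_i)$, each with law $\mu$, so Lemma~\ref{lem:proj} shows that almost surely $\Psi_n^\top Q=0$ for all $n$. Fix data for which this and \eqref{e:AB} hold. By \eqref{e:pinv} we have $\Psi_n^\dagger B_n=\frac1n\Psi_n^\top$ and $\Psi_n^\dagger Q=0$, so
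\begin{equation}\label{e:key}
\Psi_n^\dagger M_n=\tfrac1n\Psi_n^\top B^\dagger,
\qquad\text{where}\qquad M_n:=B_nB^\dagger+Q .
\end{equation}
Since $M_n\to BB^\dagger+Q=I$, the matrix $M_n$ is invertible for large $n$ and
\begin{equation*}
K^\tau_{mn}=\Phi_n^\tau\Psi_n^\dagger=A_n^\tau B^\dagger M_n^{-1}\;\longrightarrow\;A^\tau B^\dagger .
\end{equation*}
Convergence of coefficients implies convergence in every norm, so \eqref{e:limits} follows.

By \eqref{e:AB} and \eqref{e:P} we have $\K^\tau_m\varphi=\Pm\K^\tau\varphi$, so the first half of \eqref{e:argmin} is Lemma~\ref{lem:proj}. The second half follows by applying $u\mapsto(u-\varphi)/\tau$, which maps $\linspan\vpsi$ onto itself and divides all $L^2_\mu$ distances by $\tau$.
\end{proof}

\begin{remark}
The proof in \cite{BF} bounds the rank of $B_n$ from above through the inclusion $\ker B\subseteq\ker B_n$, bounds it from below through an eigenvalue estimate, and applies \cite{Stewart}. For \eqref{e:argmin}, it refers to a calculation in \cite{KM}, splits $\Lie_m^\tau\varphi$ into two terms, and treats one of them by diagonalizing $B$. Of these steps we have kept only the fact that $Q\vpsi$ vanishes almost everywhere, and the projection calculation, which is the display in Lemma~\ref{lem:proj}. The limit $B_n^\dagger\to B^\dagger$ of \cite[Lemma~4.1]{BF} is now a by-product, since \eqref{e:key} gives
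\begin{equation*}
B_n^\dagger=n(\Psi_n^\dagger)^\top\Psi_n^\dagger=M_n^{-\top}B^\dagger B_nB^\dagger M_n^{-1}\;\longrightarrow\;B^\dagger BB^\dagger=B^\dagger .
\end{equation*}
\end{remark}

\begin{remark}\label{r:rate}
The proof also identifies the error. If $K:=A^\tau B^\dagger$, then $KQ=0$ and so, for large $n$,
\begin{equation*}
K^\tau_{mn}-K=(A_n^\tau-KB_n)\,B^\dagger M_n^{-1}.
\end{equation*}
The first factor is the empirical average of a bounded function whose mean is $A^\tau Q=0$. For independent snapshots with law $\rho$, Chebyshev's inequality therefore shows that the error is $O(n^{-1/2})$ in probability, whatever the rank of $B$.
\end{remark}

\subsubsection{The infinite-sampling-rate limit}

The remaining results follow the outline of \cite{BF}, shortened by the explicit formula \eqref{e:P}. For $\varphi=\vc\cdot\vphi$, set
\begin{equation*}
\G_m\varphi:=\Pm\Lie\varphi=\vc\cdot CB^\dagger\vpsi,
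\qquad\text{where}\qquad C:=\int(\Lie\vphi)\,\vpsi^\top d\mu .
\end{equation*}

\begin{theorem}[{\cite[Theorem~4.2]{BF}}]\label{thm:tau}
Let Assumption~\ref{a:dict} hold, let $\varphi=\vc\cdot\vphi$, and let $(t,x)\in\T\times\X$. If $\vc\cdot\Theta_mQ\vpsi(t,x)=0$, then $\Lie^\tau_m\varphi(t,x)\to\G_m\varphi(t,x)$ as $\tau\to0$. Otherwise, $|\Lie^\tau_m\varphi(t,x)|\to\infty$.
\end{theorem}

\begin{proof}
Since $\K_m^\tau\varphi=\Pm(\varphi+\tau\Lie^\tau\varphi)$ and $\Pm\varphi=\vc\cdot\Theta_mBB^\dagger\vpsi$, we have
\begin{equation}\label{e:split}
\Lie^\tau_m\varphi=\Pm\Lie^\tau\varphi-\tau^{-1}\,\vc\cdot\Theta_mQ\vpsi
\end{equation}
at every point. As $\Lie^\tau\varphi\to\Lie\varphi$ uniformly, \eqref{e:P} shows that $\Pm\Lie^\tau\varphi\to\G_m\varphi$ uniformly. The last term in \eqref{e:split} either vanishes or diverges at $(t,x)$.
\end{proof}

By Lemma~\ref{lem:proj}, the first alternative holds $\mu$-almost everywhere. The next condition makes it hold everywhere.

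\begin{assumption}\label{a:unique}
The zero function is the only element of $\linspan\vpsi$ that vanishes $\mu$-almost everywhere.
\end{assumption}

\begin{corollary}\label{cor:tau}
If Assumptions~\ref{a:dict} and~\ref{a:unique} hold and $\varphi\in\linspan\vphi$, then $\Lie^\tau_m\varphi\to\G_m\varphi$ uniformly on $\T\times\X$ as $\tau\to0$.
\end{corollary}

\begin{proof}
The entries of $Q\vpsi$ lie in $\linspan\vpsi$ and vanish almost everywhere. Hence they vanish identically, and so does the last term in \eqref{e:split}.
\end{proof}

\subsubsection{The infinite-dictionary limit}

Now let $\{\vpsi^m\}_{m\ge\ell}$ be dictionaries of size $m$, not necessarily nested. In the iterated limits below, the innermost limit is taken almost surely for fixed $m$ and $\tau$. Its value is deterministic by Theorem~\ref{thm:data}.

\begin{assumption}\label{a:dense}
For each $f\in L^2_\mu$, the $L^2_\mu$ distance from $f$ to $\linspan\vpsi^m$ tends to zero as $m\to\infty$.
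\end{assumption}

\begin{theorem}[{cf.\ \cite[Theorem~4.3]{BF}}]\label{thm:L2}
Let Assumption~\ref{a:dict} hold for each $m$, and let Assumptions~\ref{a:data} and~\ref{a:dense} hold. For every $\varphi\in\linspan\vphi$,
\begin{equation*}
\lim_{m\to\infty}\lim_{\tau\to0}\lim_{n\to\infty}\nrm{\Lie^\tau_{mn}\varphi-\Lie\varphi}
=\lim_{\tau\to0}\lim_{m\to\infty}\lim_{n\to\infty}\nrm{\Lie^\tau_{mn}\varphi-\Lie\varphi}=0 .
\end{equation*}
Along a subsequence of $m$, the functions $\lim_{\tau\to0}\lim_{n\to\infty}\Lie^\tau_{mn}\varphi$ also tend to $\Lie\varphi$ $\mu$-almost everywhere.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:proj} and Assumption~\ref{a:dense}, the operators $\Pm$ are orthogonal projections in $L^2_\mu$ and $\Pm f\to f$ for each $f$. By Theorem~\ref{thm:data}, the innermost limit equals $\nrm{\Pm\Lie^\tau\varphi-\Lie\varphi}$. This tends to $\nrm{\Pm\Lie\varphi-\Lie\varphi}$ as $\tau\to0$, and to $\nrm{\Lie^\tau\varphi-\Lie\varphi}$ as $m\to\infty$. Each of these vanishes in the remaining limit. Finally, the functions in the last claim equal $\Pm\Lie\varphi$ almost everywhere by Theorem~\ref{thm:tau}, and convergence in $L^2_\mu$ implies almost-everywhere convergence of a subsequence.
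\end{proof}

Almost-everywhere convergence is asserted in \cite{BF} without passing to a subsequence. Section~\ref{ss:circle} shows that this can fail. On the other hand, a dictionary whose span contains the exact Lie derivatives recovers them on the whole space.

\begin{theorem}[{\cite[Theorem~4.4]{BF}}]\label{thm:pointwise}
Let $\vpsi=\vpsi^m$ be any dictionary for which Assumptions~\ref{a:dict}--\ref{a:unique} hold and $\Lie(\linspan\vphi)\subseteq\linspan\vpsi$. For every $\varphi\in\linspan\vphi$,
\begin{equation*}
\lim_{\tau\to0}\lim_{n\to\infty}\Lie^\tau_{mn}\varphi=\G_m\varphi=\Lie\varphi
\end{equation*}
uniformly, and hence pointwise, on $\T\times\X$.
\end{theorem}

\begin{proof}
The first equality is Theorem~\ref{thm:data} for the supremum norm, followed by Corollary~\ref{cor:tau}. Since $\Lie\varphi\in\linspan\vpsi$, the difference $\Pm\Lie\varphi-\Lie\varphi$ lies in $\linspan\vpsi$ and has zero $L^2_\mu$ norm by Lemma~\ref{lem:proj}. It vanishes identically by Assumption~\ref{a:unique}.
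\end{proof}

\subsection{Application to generator EDMD}\label{ss:gedmd}

Generator EDMD \cite{gEDMD} replaces $\Phi_n^\tau$ with the matrix $\Lambda_n$ whose $i$th column is $\Lie\vphi(t_i,x_i)$. It approximates the Lie derivative of $\varphi=\vc\cdot\vphi$ by $\G_{mn}\varphi:=\vc\cdot\Lambda_n\Psi_n^\dagger\vpsi$. Since \eqref{e:key} does not involve $\Phi_n^\tau$, it covers this method too.

\begin{theorem}[{\cite[Theorems~4.5--4.7]{BF}}]
Let $\varphi\in\linspan\vphi$. Under Assumptions~\ref{a:dict} and~\ref{a:data}, $\G_{mn}\varphi$ tends to the projection $\G_m\varphi=\Pm\Lie\varphi$ almost surely as $n\to\infty$, in every norm on $\linspan\vpsi$. This limit tends to $\Lie\varphi$ in $L^2_\mu$ as $m\to\infty$ under the hypotheses of Theorem~\ref{thm:L2}, and equals $\Lie\varphi$ everywhere under those of Theorem~\ref{thm:pointwise}.
\end{theorem}

\begin{proof}
The entries of $\Lie\vphi$ lie in $C_b(\T\times\X)$, so $\frac1n\Lambda_n\Psi_n^\top\to C$ almost surely. By \eqref{e:key}, $\Lambda_n\Psi_n^\dagger=(\frac1n\Lambda_n\Psi_n^\top)B^\dagger M_n^{-1}\to CB^\dagger$. The claims about $\Pm\Lie\varphi$ were established in the proofs of Theorems~\ref{thm:L2} and~\ref{thm:pointwise}.
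\end{proof}

\section{Analytical examples}\label{s:examples}

We close with two examples that can be computed by hand. The first explains why Theorem~\ref{thm:data} needs both parts of Assumption~\ref{a:data}. The second explains the subsequence in Theorem~\ref{thm:L2}.

\subsection{One snapshot outside the support}

Let $\X=[0,1]$, let $X_t$ be constant in time, and take $\vphi=\vpsi=(x)$. Let $t_i=0$ for all $i$, $x_1=y_1=1$, and $x_i=y_i=0$ for $i\ge2$. Part (b) of Assumption~\ref{a:data} holds with $\mu$ the point mass at $(0,0)$, and part (a) fails only for $i=1$. Here $K^\tau_{mn}=1$ for every $n$, whereas $A^\tau B^\dagger=0$. When $B$ is singular, therefore, a single snapshot outside the support of $\mu$ can change the infinite-data limit.

\subsection{Rotation of a circle}\label{ss:circle}

\paragraph{The problem}
Let $\X$ be the unit circle with angle $x$, and let $X_t=X_0+t$. Sample independently from the measure $\mu$ under which $t=0$ and $x$ is uniform, so Assumption~\ref{a:data} holds. Take $\vphi=(\varphi)$ with $\varphi=\sin x$, for which $\Lie\varphi=\cos x$.

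\paragraph{The dictionaries}
Let $e_1,e_2,e_3,\ldots$ be the functions $\sin x$, $\cos x$, $1$, $\sin2x$, $\cos2x,\ldots$, and set
\begin{equation*}
\theta_m:=\sum_{j=1}^m\frac1{2j},
\qquad
h_m(x):=\frac1m\sum_{k=m+1}^{2m}\cos\big(k(x-\theta_m)\big).
\end{equation*}
Then $h_m$ is orthogonal to $e_1,\ldots,e_m$ and $\nrm{h_m}^2=1/(2m)$. On the arc $[\theta_{m-1},\theta_m]$, which has length $1/(2m)$, every cosine in the sum is at least $\cos1$. Since $\theta_m\to\infty$, each point of the circle lies in infinitely many of these arcs, so
\begin{equation}\label{e:limsup}
\limsup_{m\to\infty}h_m(x)\ge\cos1>0\qquad\text{for every }x.
\end{equation}
Define $\vpsi^1:=(e_1)$ and $\vpsi^m:=(e_1,\,e_2+h_m,\,e_3,\ldots,e_m)^\top$ for $m\ge2$. Assumption~\ref{a:dict} clearly holds. So does Assumption~\ref{a:dense}, because any $f=\sum_ja_je_j$ in $L^2_\mu$ is the limit of $\sum_{j\le m}a_je_j+a_2h_m\in\linspan\vpsi^m$.

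\paragraph{Failure of pointwise convergence}
The entries of $\vpsi^m$ are nonzero and orthogonal. Hence $Q=0$, $\Pm e_1=e_1$, and $\Pm e_2=\frac{m}{m+1}(e_2+h_m)$ for $m\ge2$. By \eqref{e:split},
\begin{equation*}
\Lie^\tau_m\varphi=\frac{\cos\tau-1}{\tau}\,\sin x+\frac{\sin\tau}{\tau}\,\frac{m}{m+1}\big(\cos x+h_m(x)\big).
\end{equation*}
Letting $\tau\to0$ first leaves $\frac{m}{m+1}(\cos x+h_m(x))$, which by \eqref{e:limsup} converges to $\Lie\varphi$ at no point. In the other order, for fixed $\tau\in(0,\pi)$, the limit in $m$ exists only where $h_m(x)$ converges. This set is null by \eqref{e:limsup}, since a subsequence of $h_m$ tends to zero almost everywhere. Thus all hypotheses of \cite[Theorem~4.3]{BF} hold, but almost-everywhere convergence fails for both orders of the limits.

\section{Conclusion}\label{s:conclusion}

We have shown that a singular Gram matrix adds very little to the convergence proof for EDMD. The vanishing of $Q\vpsi$ almost everywhere identifies the limit as an orthogonal projection. Its vanishing at the data points turns the normal equations into a system whose matrix tends to $I$. No rank comparison, eigenvalue estimate, or perturbation theorem is involved.

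One direction for further work is to combine the error formula in Remark~\ref{r:rate} with the concentration estimates of \cite{LLLK,Philipp}, in order to obtain explicit finite-data bounds for singular $B$. Another is to find useful conditions on growing dictionaries under which the subsequence in Theorem~\ref{thm:L2} is unnecessary.

\end{document}
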